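\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title{\bf Periodic Orbits Determine the Detectability of\\ Analytic Systems with Hyperbolic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a nonlinear system has an observer is a question about all pairs of its trajectories.
This paper considers real analytic systems without inputs on a compact set whose maximal invariant subset lies in its interior and carries only hyperbolic ergodic measures.
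Isolated uniformly hyperbolic sets and the Lorenz attractor are covered.
For this class, a global exponential observer with finite noise gain exists if and only if the linearization along every periodic solution is detectable and distinct periodic solutions have distinct outputs.
For a polynomial vector field in the class and polynomial outputs of bounded degree, finitely many periodic orbits suffice.
The detectable outputs then form a semialgebraic set, which an algorithm computes from rational data.
Without hyperbolicity, detectability is undecidable, by reduction from a recent result on stability.
\end{abstract}

\section{Introduction}

Detectability of a linear time invariant system can be checked by a finite computation.
For periodic systems, it is an eigenvector condition on the monodromy matrix~\cite{BB}.
Tranninger, Seeber, Steinberger and Horn~\cite{TSSH} proposed exponential dichotomies as a route to computable conditions beyond these cases.
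They showed that a linear time varying system with a dichotomy is detectable exactly when its anti-stable block is uniformly completely observable, and they named nonlinear systems as a further goal.

The linearized theory has since been extended to local nonlinear observers~\cite{TSSHP}; see also~\cite{FZ}.
Its hypotheses concern the whole future of a trajectory, and a chaotic system has uncountably many trajectories.
Conditions based on Riemannian metrics~\cite{SP} or incremental output-to-state stability~\cite{SW} ask for an unknown metric or estimate, and an unsuccessful search for one proves nothing.
The observers of~\cite{AP} require distinguishability of all states in a given set.
For polynomial systems, distinguishability is an algebraic condition~\cite{Inouye}.
Detectability, however, also depends on the stability of the indistinguishable motions and on whether they meet an attractor that is not explicitly known.

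The main result of this paper is that, for analytic systems with hyperbolic dynamics on an isolated invariant set, periodic solutions are the only obstruction to a global exponential observer (Theorem~\ref{thm:main}).
For a polynomial vector field of this kind and outputs of bounded degree, the test collapses to finitely many polynomial sign conditions on the coefficients of the output.
For rational data these conditions can be computed (Theorem~\ref{thm:finite}).
The results apply in particular to linear systems with exponential dichotomy whose coefficients are generated by such dynamics.
They also show that almost every scalar linear output admits a global exponential observer for the Lorenz attractor.

Periodic data are known to control cohomological equations and Lyapunov exponents over hyperbolic systems~\cite{Livsic,Kalinin}.
They are used to assess a given synchronization scheme in~\cite{HCP}, and they appear in the hypotheses of embedding theorems for generic outputs~\cite{Takens,SYC}.
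The difficulty here is that the output is fixed and unobservability is an exact identity.
A periodic orbit that merely approximates an unobservable trajectory need not be unobservable, and the theorem is false for $C^\infty$ outputs.
The proof therefore carries out Katok's closing argument~\cite{Katok} inside the smallest analytic set containing the support of an invariant measure.
The observer itself is assembled from known ingredients, which are credited where they are used.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} introduces the assumptions.
Section~\ref{sec:main} presents the two theorems, followed by the required tools and the proofs.
Section~\ref{sec:cons} gives consequences and examines the assumptions, and Section~\ref{sec:concl} concludes.

\emph{Notation:} The Euclidean norm and its induced norms are denoted by $\|\cdot\|$, and $\cL_f$ is the Lie derivative along $f$.
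A set is invariant if it is a union of maximal trajectories.
An ergodic measure is always an invariant probability measure.
Equilibria count as periodic points.
The positive constants $K$ and $c$ may change from line to line.

\section{Problem Statement}\label{sec:problem}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad y=h(x)\in\R^p,
\end{equation}
with $f$ and $h$ real analytic on an open set $U\subset\R^n$.
The flow is $\phi_t$, and $A=Df$, $C=Dh$.
The state is to be estimated for as long as it stays in a compact set $X\subset U$, for example a trapping region.

\begin{definition}[detectability]\label{def:det}
System~\eqref{eq:sys} is \emph{detectable on $X$} if there are a finite-dimensional $C^\infty$ system
\[
\dot z=G(z,y+d),\qquad \hat x=Hz,
\]
with a constant matrix $H$, and constants $K,\alpha>0$ such that
\begin{equation}\label{eq:obs}
\|\hat x(t)-x(t)\|\le K(1+\|z(0)\|)e^{-\alpha t}+K\sup_{0\le s\le t}\|d(s)\|
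\end{equation}
for every $z(0)$, every continuous noise $d$, every $t\ge0$ and every solution with $x([0,t])\subset X$.
\end{definition}

The observer is global in the sense that neither $x(0)\in X$ nor $z(0)$ is restricted.
The goal is a necessary and sufficient condition for its existence that can be decided by a finite computation.

\section{Hyperbolicity and Unobservable Directions}\label{sec:prelim}

\subsection{Hyperbolicity}

Let $F$ be a smooth vector field on an open subset of $\R^N$, with flow $\psi_t$, and let $\mu$ be an ergodic measure with compact support.
The following facts are standard~\cite{BP}.
By Oseledets' theorem, there is almost everywhere an invariant splitting
\[
\R^N=E^s(x)\oplus E^c(x)\oplus E^u(x)
\]
according to negative, zero and positive Lyapunov exponents, and $F(x)\in E^c(x)$.
Every measurable invariant subbundle is the sum of its intersections with these three spaces.

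Denote the projections of the splitting by $\Pi^s,\Pi^c,\Pi^u$ and put $x_i=\psi_i(x)$.
Suppose that $\mu$ is not carried by an equilibrium and that all nonzero exponents exceed $10\eps>0$ in modulus.
Then there is a finite measurable function $K(x)$ such that, for almost every $x$, all $i\in\Z$ and all integers $k\ge0$,
\begin{equation}\label{eq:pesin}
\begin{gathered}
\|D\psi_k\Pi^s(x_i)\|+\|D\psi_{-k}\Pi^u(x_i)\|\le K(x)e^{\eps|i|-9\eps k},\\
\|D\psi_k\Pi^c(x_i)\|\le K(x)e^{\eps|i|+\eps k},\qquad
\|F(x_i)\|^{-1}\le K(x)e^{\eps|i|}.
\end{gathered}
\end{equation}
The measure is \emph{hyperbolic} if $E^c(x)=\R F(x)$ almost everywhere.
In that case, \eqref{eq:pesin} is a nonuniform exponential dichotomy transverse to the flow.
For equilibria and periodic orbits this is the usual notion of hyperbolicity.

Let $\Lambda$ be the set of points whose solution of~\eqref{eq:sys} stays in $X$ for all $t\in\R$, and let $\Lambda^-$ be the corresponding set for $t\le0$.
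Both are compact.
Two assumptions are used.
\begin{itemize}
\item[(A1)] $\Lambda$ is nonempty and lies in the interior of $X$.
\item[(A2)] Every ergodic measure on $\Lambda$ is hyperbolic.
\end{itemize}
No uniformity across measures is required.
Both assumptions hold for small compact neighborhoods of a locally maximal uniformly hyperbolic set.

They also hold for small compact neighborhoods of the Lorenz attractor at the classical parameters.
This attractor is singular hyperbolic~\cite{Tucker,ArP}: it has a uniformly contracted line bundle and a complementary invariant plane bundle on which area is uniformly expanded.
Its only equilibrium is a hyperbolic saddle with one unstable direction, and every other ergodic measure has exponents of signs $(-,0,+)$.

\subsection{Unobservable Directions}

Put
\begin{equation}\label{eq:N}
\cN(x)=\bigcap_{j\ge0}\ker D(\cL_f^jh)(x).
\end{equation}
The vectors $D(\cL_f^jh)(x)v$ are the time derivatives at $t=0$ of $C(\phi_tx)D\phi_t(x)v$.
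By analyticity, $\cN(x)$ is therefore the unobservable subspace of the linearization along $\phi_tx$, and $D\phi_t(x)\cN(x)=\cN(\phi_tx)$.
Moreover, $f(x)\in\cN(x)$ if and only if the output of the solution through $x$ is constant.

For a periodic point $q$, let $E^s(q)$ be the stable subspace of the monodromy matrix.
The periodic pair $(A(\phi_tq),C(\phi_tq))$ is detectable in the linear sense exactly when $\cN(q)\subset E^s(q)$, see~\cite{BB}.

\section{Detectability of Analytic Systems with Hyperbolic Dynamics}\label{sec:main}

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}[periodic orbit test]\label{thm:main}
Let $f$ and $h$ be real analytic and let (A1) and (A2) hold.
System~\eqref{eq:sys} is detectable on $X$ if and only if both of the following conditions hold.
\begin{itemize}
\item[(P1)] $\cN(q)\subset E^s(q)$ for every periodic point $q\in\Lambda$.
\item[(P2)] If $q,q'\in\Lambda$ are periodic and $h(\phi_tq)=h(\phi_tq')$ for all $t$, then $q=q'$.
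\end{itemize}
\end{theorem}

In (P2), the two points may lie on the same orbit.
For a hyperbolic linear time invariant system and a ball $X$ about the origin, the theorem is the Hautus test.
In general, there are infinitely many periodic orbits and none of them is known in closed form.
The second theorem removes both difficulties for polynomial systems.

\begin{theorem}[finite and computable test]\label{thm:finite}
Let $f$ be polynomial and let (A1) and (A2) hold.
Let $\cH$ be the space of polynomial maps $\R^n\to\R^p$ of degree at most $d_0$, and let $\cD\subset\cH$ be the set of outputs for which~\eqref{eq:sys} is detectable on $X$.
\begin{itemize}
\item[(a)] There is one finite collection of periodic orbits in $\Lambda$ such that any $h\in\cH$ belongs to $\cD$ if and only if (P1) and (P2) hold on these orbits.
\item[(b)] The set $\cD$ is open and semialgebraic.
\item[(c)] An algorithm computes a description of $\cD$ by finitely many polynomial equations and inequalities.
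Its input consists of $p$, $d_0$, a field $f$ with rational coefficients, and a finite union $X$ of closed rational boxes.
It terminates with the correct answer whenever (A1) and (A2) hold.
\end{itemize}
\end{theorem}

The algorithm is given no dichotomy constants and no further information on $\Lambda$.
The tools for both proofs are developed next.

\subsection{Periodic Orbits in Invariant Analytic Sets}

In this subsection, $F$ is a vector field on an open set $U'\subset\R^N$, and $\mu$ is an ergodic measure with compact support $\Omega$.
The first lemma adapts a rank argument of Whitney~\cite{Whitney}.

\begin{lemma}[analytic hull]\label{lem:hull}
If $F$ is analytic, there is an invariant embedded analytic submanifold $S\subset U'$ with $\mu(S)=1$ such that every analytic function on $U'$ that vanishes on $\Omega$ also vanishes on $S$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of analytic functions vanishing on $\Omega$, and let $Z$ be their common zero set.
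Since $\cL_F\mathcal I\subset\mathcal I$ and solutions are analytic in time, $Z$ is invariant.

Choose $x\in\Omega$ at which the rank $r$ of $\{Dg(x):g\in\mathcal I\}$ is maximal.
Choose $g_1,\dots,g_r\in\mathcal I$ and order the coordinates so that $\partial(g_1,\dots,g_r)/\partial(x_1,\dots,x_r)$ is invertible at $x$.
Near $x$, the equations $g_1=\dots=g_r=0$ define a connected analytic manifold $S_0$.
Its tangent spaces are spanned by the analytic vector fields
\[
\partial_l'g=\det\frac{\partial(g_1,\dots,g_r,g)}{\partial(x_1,\dots,x_r,x_l)},\qquad l>r.
\]
Maximality of $r$ gives $\partial'_l\mathcal I\subset\mathcal I$.
Hence the restriction of any $g\in\mathcal I$ to $S_0$ vanishes to infinite order at $x$, and so vanishes identically.
Thus $Z=S_0$ near $x$.

Let $S$ be the set of points of $Z$ near which $Z$ is an analytic submanifold of codimension $r$.
This set is invariant and contains a neighborhood of $x$ in $\Omega$.
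It has positive measure, and hence full measure by ergodicity.
\end{proof}

The manifold $S$ need not be closed, and typical trajectories may come arbitrarily close to the singularities of $Z$.
The next lemma is a version of Katok's closing lemma~\cite{Katok} that allows for this.
For flows and for maps with singularities, compare~\cite{LY} and~\cite{KS}.

\begin{lemma}[closing inside an invariant manifold]\label{lem:closing}
Let $F$ be smooth and let $\mu$ not be carried by an equilibrium.
Let $S$ be an invariant embedded smooth submanifold with $\mu(S)=1$ and
\begin{equation}\label{eq:center}
T_xS\cap E^c(x)=\R F(x)\quad\text{almost everywhere.}
\end{equation}
Then every $x$ in a set of positive measure is a limit of periodic points $q_l\in S$ with the following properties.
\begin{itemize}
\item[(a)] Every neighborhood of $\Omega$ contains the orbit of $q_l$ for all large $l$.
\item[(b)] If $v_l\to v$ and each $D\psi_t(q_l)v_l$ is bounded on $t\ge0$, then $\Pi^u(x)v=0$.
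\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: charts.}
Choose $\rho_0\le1$ so that the flow, for $|t|\le2$, is defined and has bounded first and second derivatives on the $\rho_0$-neighborhood of $\Omega$.
Call $\rho\in(0,\rho_0]$ admissible at $x\in S\cap\Omega$ if, in the ball of radius $\rho$ about $x$, the set $S$ is the zero set of a map $g$ such that $Dg(x)$ has orthonormal rows and $\|D^2g\|\le1/\rho$.

Let $\pi_x$ be the orthogonal projection onto $T_xS$.
If $\rho$ is admissible, the inverse function theorem gives a chart
\[
\chi_x:\{\xi\in T_xS:\|\xi\|<c\rho\}\to S,\qquad \pi_x(\chi_x(\xi)-x)=\xi,
\]
with $\chi_x(0)=x$, $\|D\chi_x\|\le2$ and $\|D^2\chi_x\|\le K/\rho$.
Its image contains all points of $S$ within distance $c\rho$ of $x$.
By scaling, $c$ and $K$ are absolute constants.

Composing $g$ with $\psi_{\mp1}$ and normalizing its rows shows that $c_1\rho$ is admissible at $\psi_{\pm1}(x)$, with $c_1>0$ independent of $x$ and $\rho$.
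Take a compact set $Q_0\subset S\cap\Omega$ of positive measure.
A single radius is admissible throughout $Q_0$.
For almost every $x\in Q_0$, the visits of $x_i=\psi_i(x)$ to $Q_0$ have a positive limiting frequency in both time directions.
The distance from $i$ to the nearest visit is therefore $o(|i|)$.
After enlarging $K(x)$ in~\eqref{eq:pesin}, the radius $e^{-\eps|i|}/K(x)$ is admissible at $x_i$ for all $i$.

\emph{Step 2: a periodic linear model.}
By Lusin's theorem, there is a compact $Q\subset Q_0$ of positive measure on which these estimates hold with bounded $K(x)$, and on which $E^s,E^c,E^u$ and their intersections with $TS$ are continuous.
By recurrence, almost every $x\in Q$ has a sequence of times $m\to\infty$ with $x_m\in Q$ and $x_m\to x$.
Fix such an $x$.
Choose invertible matrices $J$ that map the three Oseledets spaces, the tangent space of $S$ and the vector $F$ at $x_m$ to their counterparts at $x$, in such a way that
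\[
\delta:=\|J-I\|+\|x_m-x\|\to0.
\]
All constants below are independent of $m$.

Put $B_i=D\psi_1(x_i)$ for $0\le i\le m-2$ and $B_{m-1}=JD\psi_1(x_{m-1})$.
Extend this sequence periodically and denote its transition matrices by $B(i,j)$.
Let $\bar x_i=x_{i\bmod m}$, and let a subscript $i$ on $F,\Pi,\pi,\chi$ refer to $\bar x_i$.
The matrices $B_i$ preserve the splitting, $TS$ and $F$.

Put $w_i=\operatorname{dist}(i,m\Z)$.
Since both $x$ and $x_m$ lie in $Q$, the estimates~\eqref{eq:pesin} and those of Step~1 hold at $\bar x_i$ with $w_i$ in place of $|i|$.
Restarting~\eqref{eq:pesin} at each multiple of $m$ costs a constant factor, which is at most $e^{\eps m}$ for large $m$.
Consequently, for $k\ge0$,
\begin{equation}\label{eq:per}
\begin{aligned}
\|B(j+k,j)\Pi^s_j\|+\|B(j-k,j)\Pi^u_j\|&\le Ke^{\eps w_j-8\eps k},\\
\|B(j+k,j)\Pi^c_j\|&\le Ke^{\eps w_j+2\eps k}.
\end{aligned}
\end{equation}

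\emph{Step 3: the periodic orbit.}
Consider, for $m$-periodic sequences $\xi_i\in T_{\bar x_i}S$ and $\tau_i\in\R$, the equations
\begin{equation}\label{eq:close}
\xi_{i+1}=\pi_{i+1}\big(\psi_{1+\tau_i}(\chi_i(\xi_i))-\bar x_{i+1}\big)
=:B_i\xi_i+\tau_iF_{i+1}+R_i(\xi_i,\tau_i).
\end{equation}
Both $R_i(0)$ and $DR_i(0)$ vanish unless $i\equiv-1\pmod m$, where they are $O(\delta)$.
Moreover, $\|D^2R_i\|\le Ke^{\eps w_i}$ on a ball of radius $ce^{-\eps w_i}$.

For a periodic sequence $b_i\in T_{\bar x_i}S$, the linear equation $\xi_i=B_{i-1}\xi_{i-1}+\tau_{i-1}F_i+b_i$ is solved by
\[
\xi_i=\sum_{j\le i}B(i,j)\Pi^s_jb_j-\sum_{j>i}B(i,j)\Pi^u_jb_j,\qquad
\tau_{i-1}F_i=-\Pi_i^cb_i.
\]
The projections preserve $TS$, so $\xi_i$ is tangent to $S$, and $\tau_{i-1}$ exists by~\eqref{eq:center}.
Write $\|b\|_{(k)}=\max_ie^{k\eps w_i}\|b_i\|$.
From~\eqref{eq:per}, $|w_i-w_j|\le|i-j|$ and $\|F_i\|^{-1}\le Ke^{\eps w_i}$, one obtains
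\[
\|(\xi,\tau)\|_{(4)}\le K\|b\|_{(6)}.
\]
On a small $\|\cdot\|_{(4)}$-ball of radius $\sigma$, the remainder $b_{i+1}=R_i(\xi_i,\tau_i)$ has Lipschitz constant $K(\sigma+\delta)$ into $\|\cdot\|_{(6)}$.
Its value at zero has norm $O(\delta)$.
For small $\delta$, the contraction principle thus gives a solution of~\eqref{eq:close} with $\|(\xi,\tau)\|_{(4)}\le K\delta$.

The point $\psi_{1+\tau_i}(\chi_i(\xi_i))$ lies in $S$ and within $K\delta e^{-4\eps w_i}$ of $\bar x_{i+1}$.
It is therefore in the image of $\chi_{i+1}$, and~\eqref{eq:close} says that it equals $\chi_{i+1}(\xi_{i+1})$.
Hence $q=\chi_0(\xi_0)\in S$ is periodic.
It is $O(\delta)$-close to $x$, and its orbit is $O(\delta)$-close to $\Omega$.
This proves (a).

\emph{Step 4: bounded linearized solutions.}
Sampled at the points $\chi_i(\xi_i)$, the linearization along $q$ reads
\[
\upsilon_{i+1}=(B_i+\Delta_i)\upsilon_i,\qquad\|\Delta_i\|\le K\delta e^{-4\eps w_i}.
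\]
With $\Pi^{sc}=I-\Pi^u$, every solution that is bounded for $i\ge0$ satisfies
\[
\upsilon_i=B(i,0)\Pi_0^{sc}\upsilon_0+\sum_{0\le j<i}B(i,j+1)\Pi^{sc}_{j+1}\Delta_j\upsilon_j
-\sum_{j\ge i}B(i,j+1)\Pi^u_{j+1}\Delta_j\upsilon_j.
\]
For $\beta=\sup_{i\ge0}e^{-4\eps i}\|\upsilon_i\|$, the bounds~\eqref{eq:per} give $\beta\le K\|\upsilon_0\|+K\delta\beta$ and $\|\Pi_0^u\upsilon_0\|\le K\delta\beta$.
Thus $\|\Pi^u(x)\upsilon_0\|\le K\delta\|\upsilon_0\|$ for small $\delta$, which proves (b).
\end{proof}

These lemmas transfer the periodic test to all ergodic measures.

\begin{proposition}[from periodic orbits to ergodic measures]\label{prop:measures}
Let (A1), (A2), (P1) and (P2) hold. Then:
\begin{itemize}
\item[(M1)] $\cN(x)\subset E^s(x)$ almost everywhere, for every ergodic measure on $\Lambda$.
\item[(M2)] Every ergodic measure of $\phi_t\times\phi_t$ on $\Lambda\times\Lambda$ with $h(x)=h(x')$ almost everywhere is carried by the diagonal.
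\end{itemize}
\end{proposition}

\begin{proof}
For an equilibrium, (M1) is (P1).
For any other ergodic measure, take $S$ from Lemma~\ref{lem:hull}.
Condition~\eqref{eq:center} holds by (A2), so Lemma~\ref{lem:closing} yields periodic points $q_l\to x$ in $S$.
By (A1), they belong to $\Lambda$ for large $l$.

Let $k$ be the almost sure dimension of $\cN$, and take $x$ with $\dim\cN(x)=k$ and $f(x)\ne0$.
The inequality $\dim\cN\ge k$ is expressed by the vanishing of analytic minors.
It therefore holds on the support of the measure, and hence on $S$.
Limits of vectors in $\cN(q_l)$ belong to $\cN(x)$ by~\eqref{eq:N}.
It follows that $\cN(q_l)\to\cN(x)$.
Now (P1) and Lemma~\ref{lem:closing}(b) give
\[
\cN(x)\subset E^s(x)\oplus\R f(x)
\]
on a set of positive measure, and thus almost everywhere.
If (M1) failed, then $f\in\cN$ almost everywhere, because $\cN$ splits along the Oseledets decomposition.
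Then $\cL_fh$ would vanish on the support, and hence on $S$.
The output along $q_l$ would be constant, so $0\ne f(q_l)\in\cN(q_l)$ for large $l$.
This contradicts (P1).

Let $\nu$ be a measure as in (M2), and suppose that the diagonal has measure zero.
The marginals of $\nu$ are ergodic.
Its support is invariant, so there
\begin{equation}\label{eq:indist}
\cL_f^jh(x)=\cL_f^jh(x')\qquad\text{for all }j\ge0.
\end{equation}
If one marginal is carried by an equilibrium, then the output is constant along typical solutions of the other marginal.
There $f\in\cN\cap E^c=\{0\}$ by (M1).
Thus $\nu$ is carried by a pair of distinct equilibria with equal outputs, contrary to (P2).

Otherwise, apply Lemma~\ref{lem:hull} to $\nu$ and $F=(f(x),f(x'))$.
The identities~\eqref{eq:indist} hold on the resulting manifold $S$.
The center space of $\nu$ is spanned by $F$ and $(f(x),0)$.
If the latter vector were tangent to $S$, differentiation of~\eqref{eq:indist} would give $f(x)\in\cN(x)$.
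By (M1), this happens only on a null set.
Hence~\eqref{eq:center} holds.
Lemma~\ref{lem:closing} and (A1) now provide a periodic point of $S\cap(\Lambda\times\Lambda)$ off the diagonal, contrary to (P2).
\end{proof}

\subsection{Polynomial Certificates and Observers}

Assumption (A2) is not used in this subsection.
Write a second state as $x'=x+r\omega$ with $\|\omega\|=1$, and put
\[
\bar f=\frac{f(x+r\omega)-f(x)}r,\qquad \bar h=\frac{h(x+r\omega)-h(x)}r,\qquad a=\omega^\T\bar f.
\]
These functions extend analytically to $r=0$, where $\bar f=A\omega$ and $\bar h=C\omega$.
They are polynomial if $f$ and $h$ are.
A pair of solutions follows the vector field $\Gamma$ given by
\[
\dot x=f(x),\qquad \dot r=ar,\qquad\dot\omega=\bar f-a\omega.
\]
On $r=0$, the variable $\omega$ is the direction of a linearized solution and $a$ is its logarithmic growth rate.
Define the compact sets
\[
Y=\{(x,r,\omega):x\in X,\ r\ge0,\ \|\omega\|=1,\ x+r\omega\in X\},\qquad Y_0=Y\cap\{\bar h=0\}.
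\]
A \emph{certificate} is a polynomial $u(x,r,\omega)$ with
\begin{equation}\label{eq:cert}
\cL_\Gamma u+a<0\quad\text{on }Y_0.
\end{equation}
The next proof uses the duality between auxiliary functions and invariant measures, as in~\cite{TGD}.

\begin{proposition}[existence of a certificate]\label{prop:cert}
If (M1) and (M2) hold, then a certificate exists.
\end{proposition}

\begin{proof}
Otherwise, the affine space of the functions $\cL_\Gamma u+a$ misses the open cone of negative continuous functions on $Y_0$.
The Hahn--Banach theorem gives a probability measure $\nu$ on $Y_0$ with $\int a\,d\nu\ge0$ and $\int\cL_\Gamma u\,d\nu=0$ for all polynomials $u$.
By approximation, the latter holds for all $C^1$ functions.
Cut off $\Gamma$ outside a neighborhood of $Y$ and let $\psi_t$ be its flow.
Then $\frac d{dt}\int u\circ\psi_t\,d\nu=\int\cL_\Gamma(u\circ\psi_t)\,d\nu=0$, so $\nu$ is invariant.

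Pass to an ergodic component with $\int a\,d\nu\ge0$.
Both $x$ and $x'$ lie in $\Lambda$ almost everywhere, and (M2) forces $r=0$.
Then $\omega\in\cN(x)$ almost everywhere.
By Birkhoff's theorem, the Lyapunov exponent of $\omega$ is $\int a\,d\nu\ge0$.
This contradicts (M1).
\end{proof}

The observer below combines a Riccati metric, in the spirit of~\cite{SP}, with the linear filters of~\cite{AP}.
Joining a local and a global observer is the idea of~\cite{APN}.

\begin{proposition}[observer from a certificate]\label{prop:observer}
If a certificate exists, then~\eqref{eq:sys} is detectable on $X$.
Moreover, there is a smooth matrix function $P\succ0$ near $\Lambda^-$ with
\begin{equation}\label{eq:lmi}
\cL_fP+A^\T P+PA-C^\T C\prec0.
\end{equation}
\end{proposition}

\begin{proof}
By compactness, $\cL_\Gamma u+a\le-c+K\|\bar h\|^2$ on $Y$.
Along two distinct solutions in $X$, the function $W=e^{2u}r^2$ therefore satisfies
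\begin{equation}\label{eq:diss}
\dot W\le-cW+K\|y-y'\|^2.
\end{equation}

\emph{Step 1: a local gain.}
The function $W_0=e^{2u(x,0,v/\|v\|)}\|v\|^2$ is $C^1$, and its gradient in $v$ is $O(\|v\|)$.
As in~\eqref{eq:diss}, along $\dot v=Av+w$ it satisfies $\dot W_0\le K(\|Cv\|^2+\|w\|^2)$.

For $x\in\Lambda^-$, solve
\[
\dot P=-A^\T P-PA-P^2+C^\T C,\qquad P(-T)=I,
\]
along $\phi_tx$, and let $P_T(x)$ be the value at $t=0$.
Completion of squares gives
\[
v_0^\T P_T(x)v_0=\min\Big\{\|v(-T)\|^2+\int_{-T}^0\big(\|Cv\|^2+\|w\|^2\big)dt:\ \dot v=Av+w,\ v(0)=v_0\Big\}.
\]
The inequality for $W_0$ yields $P_T\succeq c_0I$ with $c_0>0$ independent of $T$ and $x$.

The right-hand side of the Riccati equation at $P_T$ equals $\cL_fP_T+\partial_TP_T$.
For $P=R^{-1}\int_0^RP_T\,dT$, the left-hand side of~\eqref{eq:lmi} is thus
\[
-\frac1R\int_0^RP_T^2\,dT-\frac{P_R-I}R\preceq\Big(\frac1R-c_0^2\Big)I.
\]
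Fix $R>c_0^{-2}$.
Then $P$ is smooth and positive definite, and~\eqref{eq:lmi} holds, on a compact neighborhood $O$ of $\Lambda^-$.
Put $L=\frac12P^{-1}C^\T$.

\emph{Step 2: a coarse estimate.}
The functions $\Theta_j(x)=\int_{-\infty}^0e^{js}h(\phi_sx)\,ds$, $j\ge1$, are continuous on $\Lambda^-$.
If they all agree at two points, then the past outputs agree by the Weierstrass theorem.
Since $W$ is bounded, \eqref{eq:diss} shows that the points coincide.

Given $\rho>0$, compactness now provides $\ell$ and $\sigma>0$ such that $\Theta=(\Theta_1,\dots,\Theta_\ell)$ satisfies
\[
\|\Theta(x)-\Theta(x')\|\le3\sigma\ \Longrightarrow\ \|x-x'\|\le\rho\qquad(x,x'\in\Lambda^-).
\]
Cover the closed $\sigma$-neighborhood of $\Theta(\Lambda^-)$ by finitely many balls of radius $2\sigma$ with centers $\Theta(x^i)$.
Averaging the $x^i$ with a subordinate partition of unity gives a smooth bounded map $\eta$ with $\|\eta(\zeta)-x\|\le\rho$ whenever $x\in\Lambda^-$ and $\|\zeta-\Theta(x)\|\le\sigma$.

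Run the filters $\dot\zeta_j=-j\zeta_j+y+d$, $j\le\ell$, along a solution with $x([0,t])\subset X$.
The compact sets $\{x:\phi_{[-T,0]}x\subset X\}$ decrease to $\Lambda^-$.
Hence there is $T_0$, independent of the solution, with the following property for $T_0\le s\le t$.
The state $x(s)$ lies in $O$ and within $\rho$ of some $\bar x\in\Lambda^-$, and the filter state for $d=0$, $\zeta(0)=0$ lies within $\sigma/2$ of $\Theta(\bar x)$.
For these $s$,
\begin{equation}\label{eq:coarse}
b(s):=\|\zeta(0)\|e^{-s}+\sqrt\ell\sup_{[0,t]}\|d\|\le\frac\sigma2
\quad\Longrightarrow\quad\|\eta(\zeta(s))-x(s)\|\le2\rho.
\end{equation}

\emph{Step 3: the observer.}
Extend $f,h$ from a neighborhood of $X$, and $L$ from $O$, to smooth functions with compact support.
With $z=(\hat x,\zeta)$ and $\eta=\eta(\zeta)$, set
\begin{equation}\label{eq:observer}
\dot{\hat x}=f(\hat x)+L(\hat x)\big(y+d-h(\hat x)\big)-\kappa\,\vartheta(\hat x-\eta)\,(\hat x-\eta).
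\end{equation}
Let $e=\hat x-x$ and $V=e^\T P(x)e$ on $[T_0,t]$.
For $\kappa=0$ one has $\dot V\le KV+K\|d\|^2$.
By~\eqref{eq:lmi}, this improves to $\dot V\le-cV+K\|d\|^2$ if $\|e\|\le r_0$, for some $r_0>0$.

Choose a smooth $\vartheta$ with values in $[0,1]$ that vanishes on the ball of radius $r_0/4$ and equals one outside the ball of radius $r_0/2$.
Choose $\rho\le r_0/16$ so small that $e^\T P(e+x-\eta)\ge V/2$ whenever $\|e\|\ge r_0/8$ and $\|x-\eta\|\le2\rho$.
If $\|x-\eta\|\le2\rho$, the last term of~\eqref{eq:observer} then contributes at most $-\kappa\vartheta V$ to $\dot V$, and $\vartheta=1$ for $\|e\|\ge r_0$.
For large $\kappa$, this gives $\dot V\le-cV+K\|d\|^2$ for all $e$.

If $\|x-\eta\|>2\rho$, that term differs by a bounded amount from its value at $\eta=x$, and $b>\sigma/2$ by~\eqref{eq:coarse}.
In both cases, $\dot V\le-cV+Kb^2$ on $[T_0,t]$.
Up to time $T_0$, linear growth of~\eqref{eq:observer} gives $\|e\|\le K(1+\|z(0)\|+\sup\|d\|)$.
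Integration yields~\eqref{eq:obs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency follows from Propositions~\ref{prop:measures}, \ref{prop:cert} and~\ref{prop:observer}.

For necessity, let $x,x'\in\Lambda^-$.
Start the observer at time $-t$ from $z=0$ and feed it the output of $x$.
This signal is also a noisy output of $x'$.
Applying~\eqref{eq:obs} to both solutions and letting $t\to\infty$ gives
\begin{equation}\label{eq:lip}
\|x-x'\|\le K\sup_{s\le0}\|h(\phi_sx)-h(\phi_sx')\|.
\end{equation}
This implies (P2).
In particular, the output is not constant on any nonstationary periodic orbit.

If (P1) fails at $q$, hyperbolicity therefore gives a unit vector $v\in\cN(q)\cap E^u(q)$.
Take a curve $q_\epsilon=q+\epsilon v+o(\epsilon)$ in the strong unstable manifold of $q$.
Then $\|\phi_sq_\epsilon-\phi_sq\|\le K\epsilon e^{cs}$ for $s\le0$, so $q_\epsilon\in\Lambda^-$ for small $\epsilon>0$ by (A1).
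The output difference is $o(\epsilon)$ on every bounded time interval because $v\in\cN(q)$.
By the exponential bound, it is $o(\epsilon)$ uniformly on $s\le0$.
This contradicts~\eqref{eq:lip}.\qed

The proof also shows that, under (A1) and (A2), detectability is equivalent to the existence of a certificate.
By compactness, a certificate remains valid under small changes of $h$ within a finite-dimensional space of outputs.
Detectability is thus an open condition in every such space.

\subsection{Proof of Theorem~\ref{thm:finite}}

The idea is that a hyperbolic periodic orbit inside an invariant manifold persists when the manifold is deformed.
Changing the output deforms the manifold but cannot move the orbit.

\emph{Step 1: invariant strata.}
Treat the coefficients of $h\in\cH$ as constant additional states.
Consider the invariant sets
\[
Z_k=\{(h,x):\dim\cN_h(x)\ge k\},\qquad Z_*=\{(h,x,x'):\text{\eqref{eq:indist} holds}\}.
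\]
The polynomials $D(\cL_f^jh)(x)v$ in $(h,x,v)$ arise by iterating a derivation, and so do the polynomials $\cL_f^jh(x)-\cL_f^jh(x')$.
In each case, the ascending chain of generated ideals stabilizes by Hilbert's basis theorem, and it does so at the first repetition.
Gr\"obner bases detect this repetition.
Hence $\cN_h(x)$ is the kernel of a finite polynomial matrix, and $Z_k$ and $Z_*$ are algebraic.

Every invariant semialgebraic set $Z$ is a finite disjoint union of invariant semialgebraic $C^1$ submanifolds, called strata below.
Indeed, the points near which $Z$ is a $C^1$ submanifold of dimension $\dim Z$ form an invariant semialgebraic set.
Its complement in $Z$ has smaller dimension~\cite{BCR}, and the procedure can be repeated there.

There is a finite partition of $\cH$ into connected semialgebraic $C^1$ manifolds $\cC$, called cells, such that the parts of $Z_k$ and $Z_*$ over each cell split into strata that project submersively to it.
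To construct it, start with the manifold $\cH$ and stratify the sets over it.
By the semialgebraic Sard theorem~\cite{BCR}, the critical values of the projections have a relative closure of smaller dimension.
The components of its complement are cells.
Split the removed set into manifolds and repeat on each of them.
The dimension drops at every round.

For rational $f$, all these steps are effective.
They use only quantifier elimination and the computation of connected components~\cite{BPR}.

\emph{Step 2: persistence.}
Let $S$ be a stratum over a cell $\cC$, with fibers $S(h)$, and let $\psi_t$ denote $\phi_t$ or $\phi_t\times\phi_t$.
Call a nonstationary point of period $T$ \emph{nondegenerate} in an invariant manifold if $1$ is an algebraically simple eigenvalue of $D\psi_T$ on its tangent space.

If such a point lies in $S(h_0)$, then for $h\in\cC$ near $h_0$ the fiber $S(h)$ contains a nearby periodic point with nearby period.
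This is the implicit function theorem for the Poincar\'e map in a submersion chart of $S$.
Hyperbolic equilibria persist in the same way, as fixed points of $\psi_1$.

\emph{Step 3: the test is constant on each cell.}
Let $\gamma\subset\Lambda$ be a periodic orbit and $q\in\gamma$.
The set of $h\in\cC$ with $\gamma\subset Z_k(h)$ is closed.
It is also open.
Indeed, Step~2 applies because $\gamma$ is hyperbolic.
The continued point lies on $\gamma$, because a hyperbolic orbit is isolated among orbits of nearby period.

Hence $\dim\cN_h(q)$ is constant on $\cC$, and $\cN_h(q)$ depends continuously on $h$.
The characteristic polynomial of the monodromy matrix restricted to $\cN_h(q)$ is continuous in $h$ and divides a fixed polynomial.
It is therefore constant.
Thus (P1) at $q$ holds either for all $h\in\cC$ or for none.

Suppose that (P1) holds on $\cC$ at all periodic points, so that no nonstationary periodic orbit has constant output.
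For periodic orbits $\gamma,\gamma'\subset\Lambda$, let $\cC'$ be the set of $h\in\cC$ for which $Z_*(h)$ contains a pair $(q,q')\in\gamma\times\gamma'$ with $q\ne q'$.

The set $\cC'$ is closed in $\cC$.
Such pairs could converge to the diagonal only if $\gamma=\gamma'$ is nonstationary.
The corresponding outputs would then have positive periods tending to zero, and the limiting output would be constant.

The set $\cC'$ is also open.
In such a pair, either both points are equilibria or neither is.
In the second case, their periods are periods of one nonconstant continuous signal, so they have a common multiple $T$.
The generalized eigenspace of $D\psi_T$ for the eigenvalue $1$ is spanned by $(f(q),f(q'))$ and $(f(q),0)$.
The second vector is not tangent to any submanifold of $Z_*(h)$, because $f(q)\notin\cN_h(q)$.
The pair is thus nondegenerate in its fiber.
In both cases Step~2 applies, and by hyperbolicity the continued pair lies in $\gamma\times\gamma'$.

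Consequently, either $\cC\subset\cD$, or one orbit or pair of orbits violates the test for every $h\in\cC$.
Collecting these orbits over the finitely many cells proves (a).
The open set $\cD$ is a union of cells, which proves (b).

\emph{Step 4: the algorithm.}
It remains to decide detectability at one real algebraic sample point $h$ of each cell.
The conditions for equilibria in $X$, and for pairs of them, are first-order statements and are checked by quantifier elimination.
If they hold, two searches are run in parallel.

The first search enumerates rational polynomials $u$ and tests~\eqref{eq:cert} by quantifier elimination.
It succeeds exactly when $h\in\cD$.

The second search looks for a nonstationary periodic orbit, in the interior of $X$ or $X\times X$, that lies in a stratum of one of the following invariant sets:
\begin{itemize}
\item[(i)] $\{x:f(x)\in\cN(x)\}$;
\item[(ii)] $\{x:\dim\cN(x)=k\}$, with the additional requirement that the monodromy matrix has spectral radius greater than one on $\cN$;
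\item[(iii)] $Z_*(h)$ without the diagonal.
\end{itemize}
Any such orbit violates (P1) or (P2).
Conversely, if $h\notin\cD$, then Theorem~\ref{thm:main} and Step~3 provide such an orbit that is nondegenerate in its stratum $S$.

Near a point of this orbit, $S$ is a graph over some of the coordinates.
That is, there is an open rational box $Q$ such that a coordinate projection $\pi:S\cap Q\to\pi Q$ has a $C^1$ inverse $\chi$.
Quantifier elimination verifies this property and evaluates $\chi$ to any precision.
After moving along the orbit, the point lies on a transverse hyperplane $\xi_i=\xi_i^0$ with rational $\xi_i^0$.
For $\xi$ in this hyperplane, put
\[
\Xi(\xi,t)=\pi\psi_t(\chi(\xi))-\xi.
\]
By nondegeneracy, $\Xi$ has a zero with invertible derivative.
Hence there are an invertible rational matrix $M$ and a small closed rational ball $\mathcal B$ of pairs $(\xi,t)$, $t>0$, such that $\mathrm{id}-M\Xi$ maps $\mathcal B$ into its interior.
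The ball can be chosen so that, throughout $\mathcal B$,
\begin{itemize}
\item $\chi(\xi)$ is not an equilibrium and $\psi_t(\chi(\xi))\in Q$;
\item the segment $\psi_{[0,t]}(\chi(\xi))$ lies in the interior of $X$ or $X\times X$;
\item in case (ii), $D\phi_t\,\pi_\cN$ has spectral radius greater than one at $\chi(\xi)$, where $\pi_\cN$ is the orthogonal projection onto $\cN$, which is continuous on $S$.
\end{itemize}
These are open conditions on computable continuous functions over compact sets.
If they hold, validated integration confirms them at some finite precision.
Conversely, they imply by Brouwer's theorem that $\Xi$ has a zero, and thus that an orbit of the required kind exists.

The second search enumerates the strata, all these rational data and all precisions.
It succeeds exactly when $h\notin\cD$.
Exactly one search therefore terminates, which proves (c).\qed

\section{Consequences and the Role of the Assumptions}\label{sec:cons}

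\subsection{Linear Time Varying Systems and Linear Sensors}

The first consequence concerns the setting of~\cite{TSSH}.
There, a pair $(A(t),C(t))$ is uniformly exponentially detectable if a bounded gain makes $A-LC$ uniformly exponentially stable.

\begin{corollary}[linear systems with exponential dichotomy]
Let $\dot\theta=g(\theta)$ be analytic and satisfy (A1) and (A2) on $X_\theta$, with maximal invariant set $\Lambda_\theta$.
Let $A_0(\theta)$ and $C_0(\theta)$ be analytic.
Suppose that $\dot x=A_0(\theta(t))x$ has an exponential dichotomy on $\R$ for every solution in $\Lambda_\theta$.
Then the pairs $(A_0(\theta(t)),C_0(\theta(t)))$ are uniformly exponentially detectable for all solutions in $\Lambda_\theta$ if and only if this holds for the periodic ones.
For rational polynomial data and a finite union $X_\theta$ of closed rational boxes, this property is decidable.
\end{corollary}

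\begin{proof}
Consider the state $(\theta,x)$ with output $(\theta,C_0(\theta)x)$ on $X_\theta\times[-1,1]^n$.
The dichotomy gives $\Lambda=\Lambda_\theta\times\{0\}$.
Along $\Lambda$, the linearization is given by $\operatorname{diag}(Dg,A_0)$ and $\operatorname{diag}(I,C_0)$.
Thus (A1), (A2) and (P2) hold, and (P1) is detectability of the periodic pairs.
In that case, the lower diagonal block of~\eqref{eq:lmi} shows that $\frac12P_{22}^{-1}C_0^\T$ is a bounded stabilizing gain along every solution in $\Lambda_\theta$.
Decidability follows from Theorem~\ref{thm:finite}.
\end{proof}

Embedding theorems perturb the output within a large class of nonlinear functions, or they perturb the dynamics~\cite{Takens,SYC,NV}.
Under (A1) and (A2), linear outputs of the unperturbed system can be enough for detectability.

\begin{corollary}[generic linear sensors]
Let $f$ be analytic and satisfy (A1) and (A2).
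Suppose that all unstable eigenvalues of equilibria in $\Lambda$, and all unstable Floquet multipliers of the other periodic orbits in $\Lambda$, have geometric multiplicity at most $p\ge1$.
Then $y=C_0x$ makes the system detectable on $X$ for an open set of matrices $C_0\in\R^{p\times n}$ of full measure.
For the Lorenz attractor, $p=1$ suffices.
\end{corollary}

\begin{proof}
Openness was shown above.
There are only countably many hyperbolic periodic orbits, so it suffices to treat one orbit or one pair at a time.
Almost every $C_0$ is injective on a given complex subspace of dimension at most $p$.
Applied to the unstable eigenspaces and to the flow direction, this gives (P1).

For (P2), take periodic solutions $\gamma,\gamma'$ and put $\Delta_s(t)=\gamma(t)-\gamma'(t+s)$.
Only shifts $s$ for which $\Delta_s$ never vanishes are relevant.
If (P2) fails, the first row $c_1$ of $C_0$ satisfies $c_1\Delta_s\equiv0$ for such an $s$.
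The time average of $\Delta_s$ does not depend on $s$.
If it is nonzero, then $c_1$ lies in a fixed hyperplane.

If it is zero, then $\Delta_s$ does not stay on a line through the origin, because a positive almost periodic function has positive mean.
Hence $\Delta_s(t_1)$ and $\Delta_s(t_2)$ are independent for some rational $t_1,t_2$.
For fixed $t_1,t_2$, the pairs $(s,c_1)$ for which these vectors are independent and annihilated by $c_1$ form a manifold of dimension $n-1$.
Its projection to $\R^n$ is a null set.
\end{proof}

\subsection{Analyticity and Hyperbolicity Are Needed}

Theorem~\ref{thm:main} fails for $C^\infty$ outputs.
Take a system satisfying (A1) and (A2) that contains a horseshoe.
It has a nonempty compact invariant set $\Omega$ without periodic points.
Append the state $\dot\xi=\xi$, $|\xi|\le1$, and measure $(x,\beta(x)\xi)$, where $\beta$ is smooth and vanishes exactly on $\Omega$.
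Then (P1) and (P2) hold, but~\eqref{eq:lip} fails for $(x,0)$ and $(x,1)$ with $x\in\Omega$.

The theorem also fails without (A2), as an irrational rotation on an attracting torus with $h=0$ shows.
In fact, no algorithmic test can replace it.
The following result of Shevchenko, Liu and Liu~\cite{SLL} is used; see also~\cite{Korda}.
No algorithm decides whether the origin is globally asymptotically stable for a given homogeneous polynomial vector field with rational coefficients.

\begin{proposition}[undecidability without hyperbolicity]
No algorithm decides detectability for all rational polynomial systems and finite unions $X$ of closed rational boxes that satisfy (A1).
\end{proposition}

\begin{proof}
Given a homogeneous field $F$ of positive degree on $\R^m$, put $\lambda(\theta)=\theta^\T F(\theta)$ and consider
\[
\dot\theta=\|\theta\|^2F(\theta)-\lambda(\theta)\theta+(1-\|\theta\|^2)\theta,\qquad
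\dot\xi=\lambda(\theta)\xi-\xi^3,\qquad y=\theta.
\]
Let $X=\{1/(2m)\le\max_i|\theta_i|\le2\}\times[-R,R]$, where $R$ is rational and $R^2>|\lambda|$ on the unit sphere.
Then (A1) holds, and $\|\theta\|=1$ on $\Lambda$.
On the sphere, $\theta(t)$ is the direction of a solution of $F$ in rescaled time.
The logarithm of its radius is $\varrho(t)=\int_0^t\lambda(\theta(s))\,ds$.

Suppose that $\varrho$ falls below $-1$ along every solution on the sphere.
By compactness, $\varrho(t)\le K-ct$ uniformly, so $F$ is globally asymptotically stable.
Moreover, $\xi=0$ on $\Lambda$, and $\cN$ is the exponentially contracted $\xi$-axis.
Thus (M1) and (M2) hold, and the system is detectable by Propositions~\ref{prop:cert} and~\ref{prop:observer}.

Otherwise, $\varrho\ge-1$ along some solution, and $F$ is not globally asymptotically stable.
Over this solution, the initial values $\xi=0$ and $\xi=R$ give solutions that stay in $X$ and have the same output.
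An observer would force the second one to decay exponentially.
But then $\xi(t)=R\exp\big(\varrho(t)-\int_0^t\xi^2ds\big)$ would be bounded away from zero, a contradiction.
Detectability is therefore equivalent to global asymptotic stability of $F$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For analytic systems satisfying (A1) and (A2), a global exponential observer with finite noise gain exists exactly when the periodic solutions pass two classical tests.
For polynomial dynamics and outputs of bounded degree, this is a finite semialgebraic condition, which can be computed from rational data.
Without (A2) no algorithm exists, which supports the proposal of~\cite{TSSH} to base computable detectability conditions on dichotomies.

The algorithm takes (A1) and (A2) as given.
No bound is obtained on its running time, on the periods that must be tested, or on the order of the observer.
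Such bounds in terms of degrees and dichotomy constants would be the next step towards a practical test.
Systems with arbitrary inputs also remain open.

\end{document}
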